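# The Optimal Event Rate of Predictor-Based Consensus for Disturbed Single-Input Linear Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Sun, Dou and Chen reduced the number of events in a consensus protocol by predicting the control inputs. This paper determines how far such a reduction can go for $N$ identical single-input linear agents on a directed graph of bounded weighted in-degree, under disturbances bounded by a multiple of the triggering threshold. A logarithmic gain integral $H_i$ of the closed loop is attached to each agent. Suppose that the multiple exceeds an explicit constant and that $H_i/\ln(N/\gamma)\to\infty$, where $\gamma$ is a stability margin. Then the least worst-case number of events per unit time is $(1+o(1))H_i/\ln H_i$. The lower bound holds for every predictor computed from the sender's exact past event times and states, when events occur at threshold crossings or at announced deadlines. It extends to messages with finitely many additional bits. A linear predictor attains it. When the agents of Liu et al. form a long directed chain, the optimum for the last agent is about $0.12N/\ln N$, while the usual model-based predictor needs a rate of order at least $1.32^N$.

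**Keywords:** Multi-agent systems, Event-triggered consensus, Predictor, Lower bound, String instability

## 1 Introduction

Event-triggered consensus replaces continuous communication by occasional broadcasts. Time-dependent thresholds were studied for integrator agents in [2]. For general linear agents on directed graphs, the last broadcast state was propagated by the open-loop model in [3,4]. In [1], an estimate of the control input, generated by a closed-loop model of the network, was added to this prediction, and far fewer events were observed in a simulation. A designable minimum inter-event time was obtained for integrators on balanced graphs in [5]. Further designs are surveyed in [6].

These works analyze particular protocols, so they do not show how much a better predictor could save. Limits valid for whole classes of schemes are known mainly for a single control loop. Data-rate theorems count bits [7], and event times can carry some of those bits [8]. The information in event times was quantified for channels with delay in [9]. The closest lower bounds known to us are those of [10] and [11]. In [10], the packet size and triggering rate of a disturbed scalar plant were bounded for a given model-based estimator. In [11], event triggering was shown not to improve the $\ell_2$ gain of optimal periodic control at a smaller transmission rate. Neither result gives the least event rate over all predictors, or its growth with a network.

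This paper finds that rate for the protocol and triggering function of [1]. Disturbances are included because, without them, an exactly initialized predictor of [1] never triggers again. For single-input agents, bounded in-degrees and a sufficiently large ratio of disturbance bound to threshold, the following is proved.

- When $H_i\gg\ln(N/\gamma)$, every predictor based on the sender's broadcast states and times needs $(1-o(1))H_i/\ln H_i$ events per unit time in the worst case. Although these data are exact real numbers, a disturbance can limit each event to about $\ln H_i$ nats.
- A linear predictor of the control input matches this bound, including the leading constant.
- The event rate of the open-loop predictor of [3,4] grows at least linearly with the peak gain of the network, whereas $H_i$ grows at most logarithmically.

The messages of [1] also contain an auxiliary vector. The lower bound covers this vector when it is encoded in finitely many bits, but not when it is sent with infinite precision.

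The construction uses the outer functions and Wiener–Hopf splitting of classical prediction theory [12]. The use of filters with controlled $\ell_1$ norm and exponentially small in-band gain comes from sigma-delta quantization [13]. Counting distinguishable signals is the standard method for data-rate theorems. The main new step in the lower bound is to make many such signals produce exactly the same event.

Section 2 fixes notation. Section 3 describes the protocols and constructs the predictor. Section 4 proves the rate bounds, Section 5 treats a chain, and Section 6 concludes.

## 2 Notation and graph theory

The Euclidean norm and its induced norm are written $\|\cdot\|$. The maximum norm and its induced norm are written $\|\cdot\|_\infty$, and $\|\cdot\|_1$ is the sum of the absolute entries of a row. The imaginary unit is $\mathrm i$.

There are $N\ge3$ agents, and $a_{ij}>0$ means that agent $i$ hears agent $j$. The Laplacian $\mathcal L=[l_{ij}]$ has $l_{ii}=\sum_{j\ne i}a_{ij}$ and $l_{ij}=-a_{ij}$ for $j\neq i$. Deleting its $i$th row and column gives $\mathcal L_{-i}$. The row $a_i^*$ lists the weights $a_{ij}$, $j\ne i$.

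Three standard facts are used.

**(F1)** If $\hat k(\omega)=\int k(t)e^{-\mathrm i\omega t}dt$, then $\|k\|_{L^1}\le\|\hat k\|_{L^2}+\|\hat k'\|_{L^2}$. This follows from the Cauchy–Schwarz inequality and Plancherel's theorem.

**(F2)** If $(\kappa,F)$ is detectable and $\sigma>0$, the solution of $\dot X=F^TX+XF-X^2+\sigma^2\kappa^T\kappa$, $X(0)=0$, converges to an equilibrium $X_\infty$ for which $F-X_\infty$ is Hurwitz [14].

**(F3)** For real Hurwitz matrices $M_1,M_2$ of equal size, integration factor by factor gives
$$\frac1{2\pi}\int_{\mathbb R}\ln\left|\frac{\det(\mathrm i\omega I-M_1)}{\det(\mathrm i\omega I-M_2)}\right|^2d\omega=\operatorname{tr}M_2-\operatorname{tr}M_1 .$$

## 3 Design of the event-triggered protocol and the predictor

The agents and the protocol are
$$\dot x_i=Ax_i+Bu_i+w_i,\qquad u_i=K\sum_j a_{ij}(\hat x_i-\hat x_j). \tag{1}$$
Here $x_i\in\mathbb R^n$, $u_i\in\mathbb R$, and $w_i$ is measurable with $\|w_i(t)\|\le\delta e^{-\alpha t}$. By rescaling the input, take $\|B\|=1$. The error $e_i=\hat x_i-x_i$ triggers an event when
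$$\|e_i(t)\|=c_1e^{-\alpha t},\qquad c_1>0,\quad \alpha\ge0. \tag{2}$$

Let $\theta_i$ stack the differences $x_i-x_j$, $j\ne i$, and put
$$F_i=I\otimes A+\mathcal L_{-i}\otimes BK,\quad b=1_{N-1}\otimes B,\quad \kappa_i=a_i^*\otimes K,\quad \Omega_i=F_i+b\kappa_i .$$
Without errors and disturbances, $\dot\theta_i=\Omega_i\theta_i$ and $u_i=\kappa_i\theta_i$. Thus $\Omega_i$ is the predictor matrix of [1]. Its spectrum does not depend on $i$, since the vectors $\theta_i$ differ only by changes of coordinates.

**Assumption 1.** The graph has a directed spanning tree, $l_{jj}\le\Delta$ for all $j$, and
$$\gamma:=\min\{1,\,-\alpha-\max\operatorname{Re}\lambda(\Omega_i)\}>0 .$$

The condition $\gamma>0$ is the gain and threshold condition of [1]. The next assumption is used only for lower bounds.

**Assumption 2.** $\delta>\delta_0:=c_1\big(\|A+\alpha I\|+2\Delta\|BK\|\big)$.

**Definition 1.** Every agent has an event at time $0$. At an event $t_k$, agent $j$ broadcasts the exact pair $(t_k,x_j(t_k))$ and $\beta\ge0$ further bits. These bits may be any function of the history of the whole network. The list of its broadcasts so far is the agent's *record*.

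A *predictor* is any map from the record to a continuous function $\hat x_j$ on $[t_k,\infty)$ with $\hat x_j(t_k)=x_j(t_k)$, together with a deadline in $(t_k,\infty]$. The map may depend on the whole model. The next event occurs when (2) holds or the deadline arrives, whichever is first.

A protocol is *admissible* if no initial state and disturbance produce Zeno behavior. If $n_i(T)$ counts the events of agent $i$ in $(0,T]$, its *event rate* is
$$R_i=\sup_{x(0)}\ \limsup_{T\to\infty}\ \frac1T\sup_w n_i(T).$$

The rate will be expressed through
$$G_i(s)=\kappa_i\big((s-\alpha)I-\Omega_i\big)^{-1},\qquad H_i=\frac1{4\pi}\int_{\mathbb R}\ln\big(1+\|G_i(\mathrm i\omega)\|^2\big)d\omega,\qquad \ell=\ln\frac N\gamma . \tag{3}$$
Note that $\ell\ge1$.

Multiplying all signals by $e^{\alpha t}$ replaces $A$ by $A+\alpha I$ and makes the threshold and disturbance bound constant. The construction and the proofs are therefore written for $\alpha=0$. The index $i$ is dropped from $F,\kappa,\Omega,G,H,\theta$. All constants, including those in $O(\cdot)$, depend only on $A,B,K,\Delta,\alpha,c_1,\delta$. The value of $C$ may change from line to line.

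Bounded in-degree gives a constant $\omega_0\ge2$ such that
$$\|\Omega\|_\infty,\ \|F\|_\infty\le\omega_0/2,\qquad \|\kappa\|_1\le C,\qquad \|G(s)\|_1\le C/|s|\quad(|s|\ge\omega_0). \tag{4}$$

The first lemma predicts the ideal control input from its past local averages.

**Lemma 1.** There is a constant $C_0$ with the following property. Let $\bar H\ge H+C_0\ell$ and $0<h\le\bar H^{-1/2}$, let $m:[0,1]\to[1/2,2]$ be continuous, and put
$$P=(2+h\bar H)^4e^{h\bar H}.$$
There are continuous functions $p_k(\vartheta)$ on the complex disc $|\vartheta|\le1$, real for real $\vartheta$, such that
$$\sum_{k\ge0}(1+k)^2|p_k(\vartheta)|^2\le CP^2,\qquad\text{and hence}\qquad\sum_{k\ge0}|p_k(\vartheta)|\le CP. \tag{5}$$
Moreover, let $y=\kappa\theta$, where $\theta=0$ for $t\le0$ and $\dot\theta=\Omega\theta+v$ with $\|v(t)\|_\infty\le1$. Put $\bar y(t)=\int_0^1m(u)y(t-uh)du$. Then $y=y_1+y_2$, where $|y_1|,|\dot y_1|\le C$ almost everywhere, $y_2$ is entire, and
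$$\Big|y_2(t+\vartheta h)-\sum_{k\ge0}p_k(\vartheta)\bar y(t-kh)\Big|\le CP\qquad(t\in\mathbb R,\ |\vartheta|\le1). \tag{6}$$

**Proof.** *(Splitting.)* Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals $1$ for $|\omega|\le\omega_0$ and $0$ for $|\omega|\ge2\omega_0$. Obtain $y_1$ and $y_2$ from $v$ by the Fourier multipliers $(1-\chi)G$ and $\chi G$. The second is smooth with compact support, so $y_2$ is entire. For the first, write
$$(1-\chi)G=\sum_{j\ge0}\kappa\Omega^j(1-\chi)(\mathrm i\omega)^{-j-1}.$$
By (F1), the kernel of $(1-\chi)(\mathrm i\omega)^{-j}$ has $L^1$ norm at most $Cj\omega_0^{-j}$ for $j\ge1$. The kernel of $1-\chi$ is a finite measure. Since $\|\kappa\Omega^j\|_1\le C(\omega_0/2)^j$, both $y_1$ and $\dot y_1$ are bounded by $C$.

*(A smooth majorant.)* Let $r=\gamma(nN)^{-4}$ and
$$\phi_0(\omega)=\max_{|s-\mathrm i\omega|\le2r}\tfrac12\ln(1+\|G(s)\|^2).$$
Each nonzero entry of $G$ has at most $nN$ zeros and $nN$ poles, and the poles satisfy $\operatorname{Re}s\le-\gamma$. Factoring the entries gives
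$$\phi_0(\omega)\le\tfrac12\ln(1+\|G(\mathrm i\omega)\|^2)+1+\sum_a\ln\Big(1+\frac{2r}{|\mathrm i\omega-a|}\Big),$$
where $a$ runs over at most $(nN)^2$ zeros. Since $\ln(1+x)\le\sqrt x$,
$$\int_{-5\omega_0}^{5\omega_0}\phi_0\le2\pi H+C+C(nN)^2\sqrt r\le2\pi H+C .$$
For the values of $s$ involved, the cofactors of $sI-\Omega$ are at most $C^{nN}$ in modulus and its determinant is at least $(\gamma/2)^{nN}$. Hence $\phi_0\le CN\ell$ on this interval. With (4), this also shows
$$H\le CN\ell. \tag{7}$$

Let $\phi_1$ be the convolution of $\phi_0$ with a standard even mollifier supported in $[-r,r]$. On $|\omega|\le4\omega_0$, its $C^2$ norm is at most $e^{C\ell}$. Also $e^{\phi_1(\omega)}\ge\|G(s)\|$ for $|s-\mathrm i\omega|\le r$, so Cauchy's estimate gives
$$\|G(\mathrm i\omega)\|,\ \|G'(\mathrm i\omega)\|\le e^{\phi_1(\omega)}/r. \tag{8}$$
Put
$$\phi(\omega)=\chi(\omega/2)\phi_1(\omega)+C_1\ell\,\chi(\omega/8).$$
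The constant $C_1\ge1$ is chosen below. After that, $C_0$ is chosen so large that $\frac1{2\pi}\int\phi\le\bar H$ and $h\le1/(200\omega_0)$.

*(An outer function.)* Define
$$Q_0(z)=\exp\Big(-\frac h{2\pi}\int\frac{e^{-\mathrm i\omega h}+z}{e^{-\mathrm i\omega h}-z}\,\phi(\omega)d\omega\Big),\qquad Q(z)=(1-z)^2Q_0(z). \tag{9}$$
The function $Q_0$ is analytic and nonzero off the arc $\{e^{-\mathrm i\omega h}:|\omega|\le16\omega_0\}$. It extends smoothly from the open unit disc to the circle. For $|\omega|\le\pi/h$, its boundary value $Q_*(\omega)$ at $e^{-\mathrm i\omega h}$ has modulus $e^{-\phi(\omega)}$. Up to sign, its argument is
$$\frac h{2\pi}\,\mathrm{p.v.}\!\int\cot\frac{h(\omega-\omega')}2\,\phi(\omega')d\omega' .$$
Thus each of the two summands $f$ of $\phi$ contributes at most $C\|f\|_{C^2}$ to $|Q_*'/Q_*|$. At distance $d$ from its support, it contributes at most $C\|f\|_{L^1}/d^2$.

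In particular, $|Q_*'/Q_*|\le C_1e^{C\ell}$ with $C$ independent of $C_1$. Since $|Q_*|$ contains the factor $e^{-C_1\ell}$ on $|\omega|\le8\omega_0$, we can fix $C_1$ so that
$$|Q_*|+|Q_*'|\le\frac r{nN}\,e^{-\chi(\omega/2)\phi_1(\omega)}\qquad(|\omega|\le8\omega_0). \tag{10}$$
For $|\omega|\ge8\omega_0$, use the distance estimate for the first summand. For the second, use the $C^2$ estimate up to $32\omega_0$ and the distance estimate beyond. Altogether, $|Q_*'|\le C\bar H/(1+\omega^2)$.

Put $\rho=1/(10(2+h\bar H))$. Since $|1-e^{-\mathrm i\omega h}|\le|\omega|h$,
$$|Q|\le4,\qquad|Q'|\le C/\rho\qquad\text{on the unit circle}. \tag{11}$$
The real part of the kernel in (9) is $(1-|z|^2)/|e^{-\mathrm i\omega h}-z|^2$. Therefore, on $\operatorname{Re}z\le3\rho$,
$$-\ln|Q_0(z)|\le h\bar H(1-3\rho-16\omega_0h)^{-2}\le h\bar H+C, \tag{12}$$
where $\rho h\bar H\le1$ and $h^2\bar H\le1$ were used.

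*(The coefficients.)* For $\operatorname{Re}z>0$, put
$$\mu(z)=\int_0^1m(u)z^udu,\qquad\Phi(z)=z^{-\vartheta}/\mu(z).$$
Here $\operatorname{Re}\mu(z)\ge\frac16\min(1,|z|)$, so $\Phi$ is analytic and $|\Phi(z)|\le C(|z|+|z|^{-2})$. For $\sigma\in\{\rho,3\rho\}$, let
$$I_\sigma(z)=\frac1{2\pi\mathrm i}\int_{\sigma-\mathrm i\infty}^{\sigma+\mathrm i\infty}\frac{\Phi(\zeta)}{Q(\zeta)(\zeta-z)}d\zeta .$$
The integrand is $O(|\zeta|^{-2})$ at infinity for fixed $z$ and $h$. Cauchy's formula gives $I_{3\rho}-I_\rho=\Phi/Q$ between the two lines. Hence
$$p(z)=\begin{cases}Q(z)I_{3\rho}(z),&\operatorname{Re}z<3\rho,\\ \Phi(z)+Q(z)I_\rho(z),&\operatorname{Re}z>\rho\end{cases} \tag{13}$$
defines an analytic function in the unit disc that is smooth up to the circle. Let $p_k(\vartheta)$ be its Taylor coefficients. They are continuous in $\vartheta$, and they are real for real $\vartheta$ because $\phi$ is even.

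On the circle, use the first formula if $\operatorname{Re}z\le2\rho$ and the second otherwise. On the relevant line, $|\zeta-z|\ge\rho(1+|\zeta|)/3$ and $|1-\zeta|\ge(1+|\zeta|)/4$. So (12) gives
$$|I_\sigma|\le C\rho^{-3}e^{h\bar H},\qquad|I_\sigma'|\le C\rho^{-4}e^{h\bar H}.$$
Where the second formula is used, $|\Phi|,|\Phi'|\le C\rho^{-3}$. With (11), we obtain $|p|,|p'|\le CP$ on the circle. Parseval's identity yields (5).

*(The error.)* With $z=e^{-\mathrm i\omega h}$, the map from $v$ to $y_2(t+\vartheta h)-\sum_kp_k\bar y_2(t-kh)$ has the multiplier
$$\chi\,(z^{-\vartheta}-p\mu)\,G=-\chi\,\mu\,I_\rho\,Q\,G .$$
By (8) and (10), each entry of this row and its $\omega$-derivative is at most $CP/(nN)$ in modulus. There are fewer than $nN$ entries, so (F1) bounds the difference by $CP$. Finally, $|\sum_kp_k\bar y_1(t-kh)|\le CP$ by (5). This proves (6). ∎

The predictor can now be specified. Take $m(u)=B^Te^{Ahu}B$, which lies in $[1/2,2]$ for small $h$. The deadline is always the next multiple of $h$. From the record, form
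$$q_k=h^{-1}B^T\big(x_i(kh)-e^{Ah}x_i((k-1)h)\big)\quad(k\ge1),\qquad q_k=0\quad(k\le0).$$
Between events, set
$$\dot{\hat x}_i=A\hat x_i+B\hat u_i,\qquad \hat u_i(kh+\vartheta h)=\sum_{j\ge0}p_j(\vartheta)q_{k-j}\quad(0\le\vartheta<1). \tag{14}$$
The state prediction has the form used in [1]. The input estimate is different and needs no auxiliary message.

Three more lemmas prepare the lower bound. For an input $v$ to the network with agent $i$ removed, write
$$\dot z_v=Fz_v+v,\qquad z_v(0)=0,\qquad y_v=\kappa z_v .$$
The matrix $F$ need not be Hurwitz.

**Lemma 2.** Let $\bar H=H+C_0\ell$. There is $S=C\bar H\ge5$ with the following property. Suppose that $\|v\|_\infty\le2$ and $|\nu|\le6$ at all times, and that $g(s)=\int_0^s(y_v+\nu)$ satisfies $|g|\le2c_1$ on $[0,t]$. Then $|y_v|\le S$ and $|\dot y_v|\le S^2$ almost everywhere on $[0,t+1/S]$.

**Proof.** Redefine $\nu=0$ after $t$. Consider any $t'$ such that $|g|\le2c_1+1$ on $[0,t']$. On this interval, $\theta=z_v+bg$ satisfies
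$$\dot\theta=\Omega\theta+(v+b\nu-\Omega b\,g).$$
The bracket is $O(1)$ in the maximum norm. Extend it by zero after $t'$, and apply Lemma 1 to $Y=\kappa\theta$ with $h=1/\bar H$ and $m=1$. Then $P=O(1)$.

On $[0,t']$ we have $Y=y_v+\kappa b\,g=\dot g+O(1)$. Hence $|\bar Y(s)|\le C\bar H$ for all $s\le t'$. By (5) and (6), $|Y_2|\le C\bar H$ on the complex disc of radius $h$ about each such $s$. Cauchy's estimate gives $|\dot Y_2(s)|\le C\bar H^2$.

Since $y_v=Y_1+Y_2-\kappa b\,g$, the asserted bounds hold on $[0,t']$. They imply $|\dot g|\le S$ between $t$ and $t'$. So $|g|$ cannot reach $2c_1+1$ before $t+1/S$, and we may take $t'=t+1/S$. ∎

**Lemma 3.** Fix a constant $\eta\in(0,1]$. For all sufficiently large $T$, there is a finite nonempty set $\mathcal V$ of inputs, whose $n$-dimensional blocks satisfy $\|v_j(t)\|\le\eta$, such that
$$\max_{[0,T]}|y_v-y_{v'}|>S\quad(v\ne v'),\qquad\ln|\mathcal V|\ge(H-C\ell)T .$$

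**Proof.** Let $W$ be a standard Brownian motion in $\mathbb R^{n(N-1)}$, and let $dZ=FZ\,dt+dW$ with $Z(0)=0$. Take $v=FW/\sqrt N$ on $[0,T]$ and $v=0$ afterwards. Then $z_v=(Z-W)/\sqrt N$ on $[0,T]$.

Let $E$ be the event that $\|W\|_\infty\le\epsilon\sqrt N$ on $[0,T]$. Choose the constant $\epsilon$ so that $\|v_j\|\le\eta$ and $|\kappa W|\le\sqrt N$ on $E$. A scalar Brownian motion stays in $[-a,a]$ up to time $T$ with probability at least $e^{-\pi^2T/(8a^2)}$. Hence $\Pr(E)\ge e^{-CT}$.

Call two inputs *close* if $\max_{[0,T]}|y_v-y_{v'}|\le S$, and put $\sigma=1/(2S\sqrt N)$. If two independent samples lie in $E$ and are close, then $\sigma|\kappa(Z-Z')|\le1$ on $[0,T]$. Since $Z-Z'$ has the law of $\sqrt2Z$, this has probability at most
$$e^{T/2}\,\mathbb E\exp\Big(-\frac{\sigma^2}2\int_0^T(\kappa Z)^2\Big)=\exp\Big(\frac T2-\frac12\int_0^T\operatorname{tr}X\Big), \tag{15}$$
with $X$ as in (F2). The equality is the Feynman–Kac formula for the function $\exp(-\frac12z^TX(t)z-\frac12\int_0^t\operatorname{tr}X)$. The pair $(\kappa,F)$ is detectable because $F+b\kappa$ is Hurwitz. Thus $X\to X_\infty$.

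The algebraic Riccati equation gives Kalman's identity
$$(\mathrm i\omega I-F+X_\infty)^*(\mathrm i\omega I-F+X_\infty)=(\mathrm i\omega I-F)^*(\mathrm i\omega I-F)+\sigma^2\kappa^T\kappa .$$
Also $\det(sI-F)=(1+Gb)\det(sI-\Omega)$ and $\kappa(sI-F)^{-1}=G/(1+Gb)$. Taking determinants and using (F3), we get
$$\operatorname{tr}X_\infty+\kappa b=\frac1{2\pi}\int_{\mathbb R}\ln\big(|1+Gb|^2+\sigma^2\|G\|^2\big)d\omega. \tag{16}$$
Since $1\le2|1+Gb|^2+2(N-1)\|G\|^2$, the argument of the logarithm is at least $\sigma^2(1+\|G\|^2)/(2N)$. Use this on a sufficiently large constant frequency interval. Outside it, (4) gives $Gb=\kappa b/(\mathrm i\omega)+O(\omega^{-2})$, so the integrands in (3) and (16) are both $O(\omega^{-2})$. Consequently, by (7),
$$\tfrac12\operatorname{tr}X_\infty\ge H-C\ln(NS)\ge H-C\ell .$$

For large $T$, two independent samples conditioned on $E$ are therefore close with probability at most $\pi_0=e^{-(H-C\ell)T}$. Draw $k=\lceil1/\pi_0\rceil$ such samples. The expected number of close pairs is at most $k/2$. In a draw with at most that many, delete one member of each close pair. At least $k/2$ inputs remain, and enlarging $C$ proves the lemma. ∎

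The last lemma shows that small changes of slope can make many trajectories stop at exactly the same point, however irregular the triggering boundary is.

**Lemma 4.** Let $0<\eta\le U$ and $t_0,\bar t\in(0,1]$. Let $g_-\le g_+$ be continuous on $[0,\bar t]$, with $g_-(0)<0<g_+(0)$. Let $f_v$ be continuous functions with $f_v(0)=0$, indexed by a finite nonempty set. For $a\in[0,\eta]$, put $g_{v,a}(t)=f_v(t)+at$. Let $\tau(v,a)$ be its first exit time from $(g_-,g_+)$, or $\bar t$ if there is no exit. Call $(\tau,g_{v,a}(\tau))$ the *outcome*. Suppose that:

- each $g_{v,a}$ is $U$-Lipschitz on $[0,\tau(v,a)]$;
- the $f_v$ have at most $3U/\eta$ different restrictions to $[0,\min(t_0,\bar t)]$.

Then some outcome is attained, with a suitable $a=a_v$, by at least a fraction $\eta/(12U\ln(3/t_0))$ of the indices $v$.

**Proof.** Choose $v$ and $a$ independently and uniformly. One of four cases has probability at least $1/4$: $\tau\le t_0$; $\tau=\bar t$; exit through $g_+$ after $t_0$; exit through $g_-$ after $t_0$.

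In the first case, some fixed $a$ gives $\tau\le t_0$ for a quarter of the indices. Indices with the same restriction have the same outcome. This gives the fraction $\eta/(12U)$.

In the second case, the map $a\mapsto g_{v,a}(\bar t)/\bar t$ is a translation, and the relevant values lie in $[-U,U]$. The sets of these values have average measure at least $\eta/4$. So some value is attained by a fraction $\eta/(8U)$ of the indices.

In the third case, put $\xi(t)=2Ut-g_+(t)$. The function $2Ut-g_{v,a}(t)$ starts at zero and has slope in $[U,3U]$ up to time $\tau$. Hence, for $t<\tau$,
$$\xi(t)<2Ut-g_{v,a}(t)<2U\tau-g_{v,a}(\tau)=\xi(\tau)\in[U\tau,3U\tau].$$
Thus $\tau$ is the first time at which $\xi$ takes the value $\xi(\tau)$. This value therefore determines the outcome, independently of $v$ and $a$.

Fix $v$, and let $a<a'$ both belong to this case, with exit times $\tau$ and $\tau'$. Then $\tau'<\tau$, and
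$$\xi(\tau)-\xi(\tau')\ge U(\tau-\tau')+(a'-a)\tau'\ge(a'-a)\tau .$$
It follows that $\ln\xi(\tau)-\ln\xi(\tau')\ge(a'-a)/(3U)$. So the sets of attainable values of $\ln\xi(\tau)$ have average measure at least $\eta/(12U)$. They all lie in $[\ln(Ut_0),\ln(3U)]$, and some point belongs to the stated fraction of them. The fourth case is symmetric. ∎

## 4 Analysis of the event rate

**Theorem 1.** Consider the single-input system (1)–(2) under Assumption 1. There is a constant $C_*$, independent of the graph and of $N$, such that the following hold with $H_i^\pm=H_i\pm C_*\ell$.

(a) The predictors (14), with suitable parameters, form an admissible protocol with $\beta=0$. It achieves consensus if $\alpha>0$, and for all agents simultaneously
$$R_i\le\frac{H_i^+}{\ln H_i^+-6\ln\ln H_i^+}.$$

(b) Under Assumption 2, every admissible protocol of Definition 1 satisfies
$$R_i\ge\frac{H_i^-}{\ln H_i^++2\ln\ln H_i^++\beta\ln2}.$$

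In particular, fix $A,B,K,\Delta,\alpha,c_1,\delta$ and suppose both assumptions hold. Along any sequence of networks and agents with $H_i/\ell\to\infty$ and $\beta=o(\ln H_i)$, the infimum over admissible protocols is
$$\inf R_i=(1+o(1))\frac{H_i}{\ln H_i}.$$

**Proof.** *(Sufficiency.)* For agent $i$, take $\bar H=H_i^+$ and $h=(\ln\bar H-6\ln\ln\bar H)/\bar H$. If $C_*$ is large, Lemma 1 applies and $hP\le1/\ln\bar H$.

The trigger keeps $\|e_j\|\le c_1$ for every $j$. Hence
$$\dot\theta=\Omega\theta+v,\qquad\|v\|_\infty\le C,\qquad u_i=\kappa\theta+O(1).$$
By variation of constants,
$$q_k=\int_0^1m(u)\,\kappa\theta(kh-uh)du+O(1)\qquad(k\ge1). \tag{17}$$
Since $\Omega$ is Hurwitz, $\theta$, $u_i$, $q_k$ and $\hat u_i$ are bounded for each initial state. Between events,
$$\dot e_i=Ae_i+B(\hat u_i-u_i)-w_i \tag{18}$$
is also bounded. A threshold event therefore occurs at least a fixed positive time after the preceding event, which excludes Zeno behavior. In the original variables, boundedness of $\theta$ means that the state differences decay at least as fast as $e^{-\alpha t}$.

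Split $\kappa\theta$ into its zero-state response and the free response $\kappa e^{\Omega t}\theta(0)$. Apply Lemma 1 to the first part, and use (17). The second part tends to zero. So does its convolution with the coefficients $p_j(\vartheta)$, uniformly in $\vartheta$, by (5). Thus $|\hat u_i-u_i|\le CP$ after a time that depends on the initial state but not on the disturbance.

From then on, (18) gives $\|e_i\|\le ChP\le C/\ln\bar H$ on each period. For large $C_*$, this is less than $c_1$. Only the deadline events remain, so $R_i\le1/h$.

*(Necessity.)* Take $x(0)=0$ and $\eta=\min\{1,(\delta-\delta_0)/3\}$. Let $S$ and $\mathcal V$ be given by Lemmas 2 and 3. For each $v\in\mathcal V$, consider a run with
$$w_j=-v_j-BK\sum_{p\ne i}l_{jp}e_p\quad(j\ne i),\qquad w_i=Ae_i+B\nu-BK\sum_{p\ne i}l_{ip}e_p .$$
The scalar function $\nu$, with $|\nu|\le3\eta$, will be chosen for each run. Assumption 2 makes all these disturbances at most $\delta$ in norm. The feedback formulas define them from event to event. Events cannot accumulate, since the disturbance constructed up to that time would contradict admissibility.

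Let $x_{-i}$ stack the states of the other agents. Substitution in (1) gives
$$\dot x_{-i}=Fx_{-i}+\big([l_{ji}]_{j\ne i}\otimes BK\big)\hat x_i-v,\qquad \dot x_i=(A+l_{ii}BK)\hat x_i+B(\nu-\kappa x_{-i}).$$
Therefore
$$x_i(t)=x^0(t)+B\int_0^t(y_v+\nu), \tag{19}$$
where the continuous function $x^0$ is determined by the past of $\hat x_i$. If two runs give agent $i$ the same record before time $t$, their states $x_i$ differ by at most $2c_1$ on $[0,t]$. Lemma 2, applied to their difference, yields
$$|y_v-y_{v'}|\le S,\qquad|\dot y_v-\dot y_{v'}|\le S^2\qquad\text{on }[0,t+1/S]. \tag{20}$$

The runs are now constructed in stages, and some are discarded at each stage. At the start of a stage, all surviving runs have the same time, the same state $x_i$ and the same record of agent $i$. The stage ends at the next event of agent $i$, or after one time unit if that is earlier. Within a stage, measure time from its start.

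Put $t_0=\eta/S^2$ and pick a survivor $v_0$. For each survivor $v$, let $k_v\eta$ be a multiple of $\eta$ nearest to $(y_v-y_{v_0})(0)$. Define
$$\nu_v^0=k_v\eta-(y_v-y_{v_0})\ \text{ on }[0,t_0],\qquad\nu_v^0=0\ \text{ afterwards}.$$
By (20), $|\nu_v^0|\le2\eta$, and $k_v$ takes at most $2S/\eta+2$ values. Allow the choices $\nu=\nu_v^0+a$ with $a\in[0,\eta]$, and let $\tau(v,a)$ be the resulting length of the stage.

Choose a survivor $v^*$ that maximizes $\sup_a\tau(v,a)$, and put
$$f_v(t)=\int_0^t\big(y_v+\nu_v^0-y_{v^*}-\nu_{v^*}^0\big).$$
By (19), until the stage ends,
$$x_i-\hat x_i=\psi(t)+B\,(f_v(t)+at),$$
with one continuous function $\psi$ for all survivors. The condition $\|e_i\|<c_1$ becomes $g_-<f_v+at<g_+$, where
$$g_\pm=-B^T\psi\pm\sqrt{\max\{0,\ c_1^2-\|\psi-BB^T\psi\|^2\}} .$$
Let $\bar t$ be the smaller of $1$ and the common deadline.

If $t<\tau(v,a)$, then some run with input $v^*$ also lasts beyond $t$. So (20) shows that $f_v+at$ is Lipschitz up to $\tau(v,a)$ with constant $S+5\eta\le U:=2S$. On $[0,t_0]$, the function $f_v$ depends only on $k_v$. Lemma 4 therefore applies. At least a fraction $1/\Lambda$ of the survivors, where
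$$\Lambda=\frac{24S}\eta\ln\frac{3S^2}\eta ,$$
can be given exactly the same end time and end state. If the stage ends in an event, keep those with the most frequent word of $\beta$ bits. The survivors again share their time, state and record.

Let $M=\sup_wn_i(T+1)$ for $x(0)=0$, and suppose that it is finite. Continue until the common time is at least $T$. There are at most $M+T+1$ stages, of which at most $M$ end in events. By (20) and Lemma 3, only one run can then survive. Allowing also for the word sent at time zero,
$$|\mathcal V|\le\Lambda^{M+T+1}\,2^{\beta(M+1)} .$$
Taking logarithms and letting $T\to\infty$ gives
$$R_i\ge\frac{H-C\ell-\ln\Lambda}{\ln\Lambda+\beta\ln2}.$$
With $\bar H=H+C_0\ell$, we have $\ln\Lambda\le\ln\bar H+\ln\ln\bar H+C$. By (7), also $\ln\Lambda\le C\ell$. Enlarging $C_*$ proves (b). The last assertion follows from (a) and (b). ∎

For comparison, consider the open-loop predictor of [3,4].

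**Proposition 1.** Let Assumptions 1 and 2 hold, and put $\Gamma_i=\sup_\omega\|G_i(\mathrm i\omega)\|$. If agent $i$ uses $\dot{\hat x}_i=A\hat x_i$ in an admissible protocol, then $R_i\ge\Gamma_i/C-C$. On the other hand, $H_i\le C\ln(2+\Gamma_i)$.

**Proof.** The second claim follows from (3) and (4). For the first, by (4) it suffices to consider $0\le\omega\le\omega_0$ with $G(\mathrm i\omega)\ne0$. Take $w_j=-v_j-BK\sum_pl_{jp}e_p$ for all $j$. Here $v_i=0$, and the other blocks form the vector $\eta\operatorname{Re}\big(e^{\mathrm i\omega t}G(\mathrm i\omega)^*\big)/\|G(\mathrm i\omega)\|$, with $\eta$ as above. Between events, up to an integrable transient,
$$B^T\dot e_i=-\eta\|G(\mathrm i\omega)\|\cos\omega t+O(1).$$
Divide $[0,T]$ at the events and at the zeros of the cosine. On each piece, $B^Te_i$ changes by at most $2c_1$. Summing and letting $T\to\infty$ gives
$$\tfrac2\pi\eta\|G(\mathrm i\omega)\|\le2c_1(R_i+\omega/\pi)+C .\qquad∎$$

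The predictor of Theorem 1(a) is obtained in three steps.

**Step 1.** Compute $H_i=\frac12\operatorname{tr}X$, where $X$ is the stabilizing solution of
$$(\Omega_i+\alpha I)^TX+X(\Omega_i+\alpha I)-X^2+\kappa_i^T\kappa_i=0 .$$
This identity is the calculation (16) with $b=0$ and $\sigma=1$.

**Step 2.** Set $h=(\ln H_i^+-6\ln\ln H_i^+)/H_i^+$ and form $Q$ from (9).

**Step 3.** Compute the coefficients from (13), and apply (14) to the scaled state $e^{\alpha t}x_i$ with $A+\alpha I$ in place of $A$.

## 5 Example

Consider the directed chain with $a_{j,j-1}=1$ and its last agent. Let $K\ne0$ and let $A+BK+\alpha I$ be Hurwitz. Then $\gamma$ does not depend on $N$. Put
$$\Psi(s)=K(sI-A-BK)^{-1},\qquad\mathcal T(s)=-\Psi(s)B .$$
In the coordinates $x_j-x_{j-1}$, $j=2,\dots,N$, the blocks of $G_N(s)$ are $(\mathcal T^{N-j}\Psi)(s-\alpha)$. This change of coordinates and its inverse have norms at most $N$. Hence, on $|\omega|\le\omega_0$, the norm $\|G_N(\mathrm i\omega)\|$ is within a factor $CN^2$ of $\max\{1,|\mathcal T(\mathrm i\omega-\alpha)|\}^N$. Outside this interval, (4) holds for every $N$, which forces $|\mathcal T(\mathrm i\omega-\alpha)|\le1$. Thus
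$$H_N=\mathfrak hN+O(\ln N),\qquad\mathfrak h=\frac1{2\pi}\int_{\mathbb R}\max\{0,\ln|\mathcal T(\mathrm i\omega-\alpha)|\}\,d\omega .$$
For $\alpha=0$, the condition $\mathfrak h>0$ is the usual string instability [15]. Whenever $\mathfrak h>0$ and Assumption 2 holds, Theorem 1 gives, for $\beta=0$,
$$\inf R_N=(\mathfrak h+o(1))\frac N{\ln N}.$$

The simulation in [1] uses
$$A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad B=\begin{bmatrix}1\\1\end{bmatrix},\quad K=[-2.2\ \ -1.1],\quad\alpha=0.4 .$$
Normalizing $B$ changes neither $BK$ nor $\mathcal T$. Assumption 1 holds on the chain, and Assumption 2 holds if $\delta\ge8.1c_1$. Here
$$\mathcal T(s)=\frac{3.3s+1.1}{s^2+3.3s+2.1},\qquad|\mathcal T(\mathrm i\omega-0.4)|^2=\frac{10.89\omega^2+0.0484}{\omega^4+4.37\omega^2+0.8836}.$$
The gain exceeds $1$ for $|\omega|$ between approximately $0.362$ and $2.528$, and elementary integration gives $\mathfrak h\approx0.12$. At $\omega=1$, the gain exceeds $1.32$. Table 1 lists the consequences of Theorem 1 and Proposition 1.

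**Table 1.** Worst-case event rate of the last agent as $N\to\infty$

| Predictor | Events per unit time |
|---|---|
| Open-loop predictor [3,4] | at least $1.32^N/C$ |
| Predictor (14), $\beta=0$ | $(\mathfrak h+o(1))N/\ln N$ |
| Any predictor, $\beta$ additional bits | at least $(\mathfrak h-o(1))N/(\ln N+\beta\ln2)$ |

In particular, an event rate bounded independently of $N$ requires a number of additional bits per message that is at least linear in $N$. The auxiliary vector of [1] has $n(N-1)$ entries. In this disturbed chain, no predictor can keep the rate bounded with $o(N)$ entries of fixed precision.

## 6 Conclusion

For single-input agents under Assumptions 1 and 2, the best event rate obtainable from broadcast states and times is $(1+o(1))H_i/\ln H_i$ whenever $H_i\gg\ln(N/\gamma)$. The quantity $H_i$ is determined by the closed-loop model that [1] uses as a predictor. The optimal protocol eventually broadcasts periodically, so to leading order the worst-case saving comes entirely from prediction.

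The result is asymptotic. Its constants have not been optimized, and the predictor uses its whole record. The sharp rate remains open for multi-input agents, for disturbances smaller than Assumption 2 requires, and for $H_i=O(\ln(N/\gamma))$.
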